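# On the Limits of Shallow Planning with Memoryless Policies in Large Random POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lefebvre and Durand (2025) suggest that partial observability makes short planning horizons more attractive, and illustrate this on random MDPs whose states are merged into observations. We prove lower bounds in that model for two actions, deterministic memoryless policies and a fixed evaluation discount factor. There are $n\to\infty$ states and between $1$ and $n/\log^{20}n$ observations of nearly equal size. Throughout this range, planning in the exact model with a fixed smaller discount factor forfeits a constant fraction of the achievable gain. With known rewards and a fixed number of samples per hidden state-action pair, we determine the limiting planning loss and the optimal discount factor, which does not depend on the number of observations. We also show that the abstract MDP used in the experiments reports only a vanishing fraction of the true bias.

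## 1 Introduction

A Reinforcement Learning (RL) agent does not have to plan with the discount factor by which it is evaluated. A smaller one introduces bias, but limits the damage done by an inaccurate model (Jiang et al. 2015). The bias can be bounded through structural parameters of the Markov Decision Process (MDP), namely its action variation and value-function variation (Jiang, Singh, and Tewari 2016).

Lefebvre and Durand (2025) refine this bound, add a bound on the variance, and carry the parameters over to Partially Observable MDPs (POMDPs). Their theory assumes that the agent keeps a sufficient statistic of the history. Their experiments go further: the agent keeps only its last observation, and is evaluated in the abstract MDP obtained by averaging over indistinguishable states. There, both the bias and the Blackwell discount factor fall as observations are removed. It is natural to hope that the theory extends to this setting, and that the optimal planning horizon shrinks with observability. We show that both hopes fail in large random instances once policies are evaluated in the POMDP itself.

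**Contributions** Our results concern deterministic memoryless policies in the random POMDPs of Assumption 1. Let $\beta$ be the evaluation discount factor, $N$ the number of samples per hidden state-action pair, and $w$ the probability that two transitions from the same pair agree.

- We find the limit of the planning loss, relative to the achievable gain, and bound it below independently of the number of observations. The optimal discount factor converges to $\beta Nw/(Nw+1-w)$. When the number of observations diverges, we prove an upper bound of the same order (Thm. 1).
- We determine the least limiting loss of any method that selects a memoryless policy from the same data (Thm. 2).
- We show that planning in the abstract MDP, with any discount factor, is asymptotically no better than acting myopically. With few observations, the structural bound computed on the abstract MDP falls below the true loss by a factor close to $\sqrt n$ (Thm. 3).

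## 2 Partially Observable Setting

A POMDP $M$ has states $\mathcal S=\{1,\dots,n\}$, actions $\mathcal A=\{-1,+1\}$, transitions $P$ and rewards $R$. In state $s$ the agent observes $\phi(s)\in\Omega=\{1,\dots,m\}$, where $\phi$ is a fixed map. We write $k=n/m$. A *policy* is a map $\pi:\Omega\to\mathcal A$, and $\pi(s)$ abbreviates $\pi(\phi(s))$. Its normalized return from a uniformly random initial state is

$$J_{M,\gamma}(\pi)=\frac{1-\gamma}{n}\sum_{s\in\mathcal S}V^\pi_{M,\gamma}(s).$$

We let $\pi^*_{M,\gamma}$ denote any maximizer. An initial distribution is needed because a memoryless policy need not be optimal from all observations at once (Singh, Jaakkola, and Jordan 1994).

The approximate model $\widehat M$ has the true $\phi$ and $R$. Its row $\widehat P(\cdot|s,a)$ is the empirical distribution of $N$ independent samples from $P(\cdot|s,a)$. The case $N=\infty$ means $\widehat M=M$.

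**Definition 1 (Collision probability).** For a sequence of random transition functions, $w=\lim_{n\to\infty}\mathbb E\|P(\cdot|s,a)\|_2^2$.

**Assumption 1 (Random POMDPs).** As $n\to\infty$:

1. The rewards are i.i.d. with a fixed law on $[0,1]$ of mean $\mu$ and variance $\sigma^2>0$. They are independent of the transitions and samples.
2. The rows $P(\cdot|s,a)$ are i.i.d., their law is invariant under permutations of $\mathcal S$, and $w$ exists and is positive.
3. Either $m$ is fixed or $m\to\infty$, and $m\le n/\log^{20}n$. Every observation covers $(1+o(1))k$ states, uniformly.
4. The values $\beta\in(0,1)$ and $N\in\{1,2,\dots,\infty\}$ are fixed.

Items 1 and 2 cover the environments $Fixed(n,d)$ used by Lefebvre and Durand, in which each row puts normalized uniform weights on $d$ random states. For the empirical rows, $\mathbb E\langle P(\cdot|s,a),\widehat P(\cdot|s,a)\rangle\to w$, and the collision probability is

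$$\hat w=w+(1-w)/N.$$

**Planning Loss** A policy chosen without looking at $M$ has expected return $\mu$. We measure the loss against what can be gained over this baseline.

**Definition 2 (Relative planning loss).** For a policy $\hat\pi$ that may depend on the instance,

$$\mathcal L(\hat\pi)=\frac{\mathbb E[\max_\pi J_{M,\beta}(\pi)-J_{M,\beta}(\hat\pi)]}{\mathbb E\max_\pi J_{M,\beta}(\pi)-\mu}.$$

The denominator is the *gain*. For $\hat\pi=\pi^*_{M,\gamma}$, the numerator is the *bias*.

For comparison, consider an MDP with action variation $\delta=\max_{s,a,a'}\|P(\cdot|s,a)-P(\cdot|s,a')\|_1$, whose optimal $\gamma$-discounted values have range $\kappa$. Jiang, Singh, and Tewari (2016) bound its bias, in our normalization, by

$$\frac{(\delta/2)\,\kappa\,(\beta-\gamma)}{1-\beta(1-\delta/2)}.\tag{1}$$

Lefebvre and Durand take $\beta$ to be the Blackwell discount factor and replace $\delta$ by a smaller, horizon-sensitive quantity.

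**Blackwell Discount Factor** For a POMDP, let $\gamma_{Bw}$ be the infimum of the $x\in[0,1)$ such that a single policy maximizes $J_{M,\gamma}$ for all $\gamma\in(x,1)$.

## 3 Planning Loss Under Partial Observability

### 3.1 The Limit of the Planning Loss

We compare the returns with Gaussian processes. Let $q(\pi,\pi')$ be the fraction of observations on which two policies agree, and let $K_z(q)=q/(1-zq)$.

**Definition 3 (Gaussian returns).** Let $Z_0,Z_1,\dots$ be independent centered Gaussian processes indexed by policies, where $Z_p$ has covariance $q^{p+1}/m$. For $u\in[0,\beta]$, set $G_u=\sum_{p\ge0}u^pZ_p$, so that

$$\mathbb E\,G_u(\pi)G_v(\pi')=K_{uv}(q)/m.$$

Let $\pi_u$ be the almost surely unique maximizer of $G_u$, and define

$$\mathcal E(v)=\mathbb E\max_\pi G_v(\pi),\qquad \Phi(u,v)=\mathbb E\,G_v(\pi_u).$$

When $m\to\infty$, these symbols denote the limits.

For every $m$, the value $\mathcal E(0)\approx0.564$ is the expected maximum of two independent standard Gaussians.

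**Proposition 1 (Cost of a mismatched parameter).** The limits in Def. 3 exist. For $u,v\in[0,\beta]$:

(a) $\Phi(v,v)=\mathcal E(v)$, $\Phi(0,v)=\mathcal E(0)$, and $\Phi(u,v)\le\eta(u,v)\,\mathcal E(v)$, where

$$\eta(u,v)=\frac{(2-u^2)(2-v^2)}{(2-uv)^2}=1-\frac{2(u-v)^2}{(2-uv)^2}.$$

(b) If $u\le v$, then

$$\mathcal E(u)\le\frac{2-v^2}{2-u^2}\,\mathcal E(v),\qquad \mathcal E(v)\le\frac{\mathcal E(0)}{1-v^2},\qquad \mathcal E(v)-\mathcal E(u)\le C_\beta(v-u).$$

(c) If $m\to\infty$ and $v\ge v_0>0$, then $\mathcal E(v)-\Phi(u,v)\le C_{\beta,v_0}(u-v)^2$.

The proof is in Appendix B. We now define

$$\gamma^*=\frac{\beta w}{\hat w}=\beta\,\frac{Nw}{Nw+1-w}.\tag{2}$$

**Lemma 1 (Limiting loss).** Under Assumption 1, the gain is $(1+o(1))\,\sigma\,\mathcal E(\beta\sqrt w)/\sqrt k$. Let $\gamma_n\to\gamma$ in $[0,\beta]$, and suppose that

$$\mathbb E\big[\max_\pi J_{\widehat M,\gamma_n}(\pi)-J_{\widehat M,\gamma_n}(\hat\pi)\big]=o(k^{-1/2}).$$

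Then

$$\mathcal L(\hat\pi)\to\ell(\gamma):=1-\frac{\Phi(\gamma\sqrt{\hat w},\,\gamma^*\sqrt{\hat w})}{\mathcal E(\beta\sqrt w)}.$$

If $m\to\infty$, the ratio in Def. 2 with the expectations removed also converges to $\ell(\gamma)$, in probability.

The kernel $K$ has a simple origin. Two trajectories collect the same reward only if they reach the same hidden state and play the same action. Once they have met, they stay together for another step with probability $wq$. The main difficulty is to make this precise for all $2^m$ policies at once (Appendices C and D). Note that the curve $\ell$ is the same for $m\approx\log\log n$ as for $m\approx n^{0.99}$.

### 3.2 A Lower Bound and the Optimal Horizon

**Theorem 1 (Planning loss).** Under Assumption 1, $\mathcal L(\pi^*_{\widehat M,\gamma})\to\ell(\gamma)$ for every $\gamma\in[0,\beta]$, and the following hold.

(a) Whatever the number of observations,

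$$\ell(\gamma)\ge1-\frac{(2-\hat w\gamma^2)(2-w\beta^2)}{(2-w\gamma\beta)^2}.$$

(b) The unique minimizer of $\ell$ is $\gamma^*$. More precisely,

$$\ell(\gamma)-\ell(\gamma^*)\ge\frac{w(1-w\beta^2)}2(\gamma-\gamma^*)^2,\qquad \ell(\gamma^*)\ge\frac{w\beta^2}{2}\cdot\frac{1-w}N.$$

Every deterministic sequence $\gamma_n\in[0,\beta]$ that minimizes $\mathcal L(\pi^*_{\widehat M,\gamma})$ up to $o(1)$ converges to $\gamma^*$.

(c) If $m\to\infty$, these orders are exact:

$$\ell(\gamma)\le C_{\beta,w}\Big[(\gamma-\gamma^*)^2+\frac{1-w}N\Big].$$

Shallow planning thus helps whenever $N<\infty$ and $w<1$. How shallow it should be is decided by the amount of data and the randomness of the transitions. Taking $N=\infty$ isolates the bias.

**Corollary 1 (Bias).** Under Assumption 1, for $\gamma\in[0,\beta]$,

$$\lim_{n\to\infty}\mathcal L(\pi^*_{M,\gamma})\ge\frac{2w(\beta-\gamma)^2}{(2-w\gamma\beta)^2}.$$

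The myopic agent satisfies $w\beta^2/2\le\ell(0)\le w\beta^2$. If $m\to\infty$, then $\gamma_{Bw}\to1$ in probability.

See Appendix E for both proofs. For fixed $\gamma<\beta$, the absolute bias has order $\sqrt{m/n}$, so it does fall as observations are removed. However, the entire gain falls at the same rate.

The constant $1/2$ in the myopic bound cannot be raised uniformly. For a blind agent ($m=1$), the two values of $G_v$ are independent with variance $1/(1-v^2)$. Hence $\ell(0)=1-\sqrt{1-w\beta^2}$, which is asymptotic to $w\beta^2/2$ as $w\beta^2\to0$.

### 3.3 Beyond Discounting

A *planner* is any rule, possibly randomized, that maps the rewards and samples to a policy. It may know the law of $P$. Let $\bar P=\mathbb E[P\mid\text{samples}]$.

**Theorem 2 (All planners).** Under Assumption 1, suppose that $\mathbb E\|\bar P(\cdot|s,a)\|_2^2\to\bar w$. Then

$$\lim_{n\to\infty}\ \inf_{\text{planners}}\mathcal L(\hat\pi)=1-\frac{\mathcal E(\beta\sqrt{\bar w})}{\mathcal E(\beta\sqrt w)}\ge\frac{\beta^2(w-\bar w)}2.$$

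Planning in $\widehat M$ with $\gamma^*$ attains this limit if and only if $\bar w=w^2/\hat w$. This holds for every row law when $N=1$, and for every $N$ when the rows are Dirichlet$(\alpha/n,\dots,\alpha/n)$ with $\alpha>0$ fixed.

Here $w-\bar w$ is the limiting mean squared error of the best estimate of a row. See Appendix F for the proof.

## 4 Bias Under State Abstraction

The experiments of Lefebvre and Durand use the abstract MDP $M_A$ of Abel, Hershkowitz, and Littman (2016). With $n_\omega=|\phi^{-1}(\omega)|$, its rewards and transitions are

$$R_A(\omega,a)=\frac1{n_\omega}\sum_{\phi(s)=\omega}R(s,a),\qquad P_A(\omega'|\omega,a)=\frac1{n_\omega}\sum_{\phi(s)=\omega}\ \sum_{\phi(s')=\omega'}P(s'|s,a).$$

We define $J_{M_A,\gamma}$ using the initial distribution $(n_\omega/n)_\omega$.

**Theorem 3 (Abstract MDP).** Under Assumption 1, let $\pi_A$ be optimal in $M_A$ for some discount factor in $[0,1)$, which may depend on the instance.

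(a) $\mathcal L(\pi_A)\to\ell(0)\ge w\beta^2/2$. In particular, the expected loss of $\pi_A$ in $M$ is $\Theta(k^{-1/2})$.

(b) With probability $1-O(1/n)$, the loss measured inside $M_A$ is

$$\max_\pi J_{M_A,\beta}(\pi)-J_{M_A,\beta}(\pi_A)=O(\log n/k).$$

On the same event, Eq. 1 evaluated on $M_A$ is $O(\sqrt m\log n/k)$ for all $\gamma\le\beta$.

See Appendix G for the proof. The expected true loss exceeds this bound on Eq. 1 by a factor of order $\sqrt n/(m\log n)$. Hence Eq. 1, computed from the abstract parameters, does not bound the loss in the POMDP, even up to a constant. Neither does any tightening of it. This is consistent with the theory of Lefebvre and Durand, because the last observation is not a sufficient statistic.

The gap arises because $M_A$ redraws the hidden state uniformly within its block at every step. In $M$, an action also influences *which* state of the next block is reached. That effect has the same order as the difference between the immediate rewards.

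**Random MDPs** For $Fixed(n,3)$,

$$w=3\int_0^1x^2\ln\frac{(x+1)^2}{x(x+2)}\,dx=2+12\ln2-9\ln3\approx0.430.$$

Take $\beta=0.99$ and $n\to\infty$. The myopic policy and every policy planned in $M_A$ lose between 21% and 43% of the gain, while the fraction reported by $M_A$ tends to zero. With $N=5$, the optimal discount factor is approximately $0.78$ at every level of observability allowed by Assumption 1.

## 5 Related Work

**Effective Planning Horizon** Worst-case bounds on the Blackwell discount factor are given by Grand-Clément and Petrik (2023), Gaubert, Grand-Clément, and Katz (2025), and Allamigeon et al. (2026). Loff and Skomra (2024) give smoothed bounds for deterministic games. These results concern observed states.

**Planning Loss** Jiang et al. (2015), Jiang, Singh, and Tewari (2016), and Lefebvre and Durand (2025) prove upper bounds, and the second of these works shows that some of its bounds are tight in the worst case. Our lower bounds hold for the random instances themselves.

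The closest precursor of Eq. 2 is Rathnam et al. (2023). They show that reducing the discount factor in an MDP amounts to shrinking all rows towards a common row, and they compute the shrinkage that minimizes the mean squared error of a row. Their formula gives Eq. 2 when $n\to\infty$ and the squared norm of the row is replaced by $w$. As they note, an accurate model need not give a good policy. Thm. 1 proves that this value minimizes the limiting planning loss in our setting.

**Partial Observability** It has long been known that treating observations as states can mislead an agent (Singh, Jaakkola, and Jordan 1994). François-Lavet et al. (2019) study the trade-off governed by the choice of history compression. Thm. 3 gives the size of the error in typical instances.

**Probabilistic Tools** The process $G_u$ is a mixed $p$-spin model. Comparing sparse random optimization problems with such models is an established method (Dembo, Montanari, and Sen 2017), and our replacement argument follows Chatterjee (2005b). Markov chains with sparse exchangeable rows are studied by Bordenave, Caputo, and Salez (2019). Deriving differentiability from the Parisi formula is a known technique (Panchenko 2008; Chen, Handschy, and Lerman 2018). Our quantitative version uses a change of variables like that of Mourrat (2022).

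## 6 Conclusion

For memoryless policies in the random POMDPs of Assumption 1, removing observations neither makes the relative bias vanish (Cor. 1) nor changes the limiting optimal horizon (Thm. 1). In some cases the tuned discount factor is optimal among all planners (Thm. 2). The vanishing relative bias seen in the abstract MDP is a property of the abstraction (Thm. 3).

**Limitations and Future Work** Our results are asymptotic and give no numerical guarantee for ten-state instances. They do not cover full observability, stochastic policies or policies with memory. The evaluation discount factor is fixed rather than equal to the random $\gamma_{Bw}$. Finally, $\widehat M$ is built from samples labelled by hidden states, as a simulator would provide. When the hidden model must be learned from observations alone, observability may affect the optimal horizon through the estimation error.

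## Appendix A: Notation

| Symbol | Description |
|---|---|
| $n,\ m,\ k$ | Numbers of states and observations, and their ratio |
| $\beta,\ \gamma,\ \gamma^*$ | Evaluation, planning and optimal discount factors |
| $w,\ \hat w,\ \bar w$ | Collision probabilities of $P$, $\widehat P$, $\bar P$ |
| $q,\ \rho=2q-1$ | Agreement of two policies, and overlap $\langle\pi,\pi'\rangle/m$ |
| $K_z(q)$ | $q/(1-zq)$ |
| $G_u,\ \mathcal E,\ \Phi$ | Gaussian quantities of Def. 3 |

Maxima without a subscript are over policies. Constants $C$ never depend on $n$ or $m$.

## Appendix B: Proof of Proposition 1

**Fact 1 (Chatterjee 2005a, Thm. 1.2).** Let $Y,Y'$ be centered Gaussian vectors in $\mathbb R^D$, and let $\Delta_{ij}=\mathbb E(Y_i-Y_j)^2-\mathbb E(Y'_i-Y'_j)^2$. Then

$$|\mathbb E\max_iY_i-\mathbb E\max_iY'_i|\le\sqrt{\max_{i,j}|\Delta_{ij}|\,\log D}.$$

If all $\Delta_{ij}\le0$, then $\mathbb E\max_iY_i\le\mathbb E\max_iY'_i$.

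Since $1-q^{p+1}\le(p+1)(1-q)$, comparison with a multiple of $Z_0$ gives

$$\mathbb E\max\sum_p\alpha_pZ_p\le\mathcal E(0)\Big(\sum_p(p+1)\alpha_p^2\Big)^{1/2}.\tag{3}$$

To state the next fact, fix $b>0$. Let $g:[0,1)\to[0,1]$ be a nondecreasing step function, equal to $g_i$ on $[x_i,x_{i+1})$, where $0=x_0<\dots<x_{r+1}=1$. With $z$ standard Gaussian, define

$$\psi_{r+1}(y)=\log(2\cosh y),\qquad \psi_i(y)=\frac1{g_i}\log\mathbb E\exp\Big(g_i\,\psi_{i+1}\big(y+bz\sqrt{x_{i+1}-x_i}\big)\Big).$$

When $g_i=0$, the step is a plain expectation. Set $\Psi_b(g)=\psi_0(0)$.

**Fact 2 (Parisi formula; Panchenko 2013, Ch. 3, and 2014).** Let $Y$ be a centered Gaussian process on $\{\pm1\}^m$ with covariance $\xi(\rho)/m$, where $\xi$ is a polynomial with nonnegative coefficients. Then

$$f_b(\xi)=\lim_{m\to\infty}\frac1m\mathbb E\log\sum_\pi e^{bmY(\pi)}$$

exists. If $\xi$ has degree at least two and is normalized by $\xi'(1)=1$, then

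$$f_b(\xi)=\inf_g\Big\{\Psi_b(g)-\frac{b^2}2\int_0^1\rho\,\xi''(\rho)\,g(\xi'(\rho))\,d\rho\Big\},$$

where $g$ ranges over the step functions above that vanish on $[0,\xi'(0))$.

That initial interval accounts for the linear term of $\xi$, which acts as a Gaussian external field. We will also use

$$0\le\frac1{bm}\log\sum_\pi e^{bmY(\pi)}-\max Y\le\frac{\log2}b.\tag{4}$$

**Lemma 2 (Regularity).** Let $Z'_p$ be independent copies of the $Z_p$, and let $W=\sum_p(\alpha_pZ_p+\alpha'_pZ'_p)$ with $|\alpha_p|,|\alpha'_p|\le(p+1)\beta^{p-1}$. For $u\in[0,\beta]$, put $\mathcal F_m(\lambda)=\mathbb E\max(G_u+\lambda W)$. Then $\mathcal F_m$ converges pointwise to some $\mathcal F$, both are differentiable at $0$, and

$$\mathcal F_m'(0)=\mathbb EW(\pi_u)\to\mathcal F'(0).$$

If $u\ge u_0>0$, there are $C,\lambda_0>0$, depending only on $\beta$ and $u_0$, such that

$$\mathcal F(\lambda)+\mathcal F(-\lambda)-2\mathcal F(0)\le C\lambda^2\qquad(|\lambda|\le\lambda_0).\tag{5}$$

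*Proof.* By Eq. 3, deleting the terms with $p>p_0$ changes $\mathcal F_m(\lambda)$ by an amount that vanishes as $p_0\to\infty$, uniformly in $m$. Fact 2 and Eq. 4 then give convergence. The functions $\mathcal F_m$ are convex and, by Eq. 3, uniformly Lipschitz. The formula for $\mathcal F_m'(0)$ follows from uniqueness of $\pi_u$ and dominated convergence. By convexity, these derivatives converge as soon as $\mathcal F$ is differentiable at $0$.

For $u=0$, Jensen's inequality and Eq. 3 give, for small $\lambda$,

$$(1+\lambda\alpha_0)\mathcal E(0)\le\mathcal F(\lambda)\le\mathcal E(0)\sqrt{(1+\lambda\alpha_0)^2+C\lambda^2}.$$

This proves differentiability in that case. For $u>0$, differentiability follows from Eq. 5 and convexity. It suffices to prove Eq. 5 for each truncation $p_0\ge1$, with constants independent of $p_0$.

*Step 1: rewriting the infimum.* By Hölder's inequality, $\Psi_b$ is nondecreasing in each $g_i$. We may therefore drop the requirement in Fact 2 that $g$ vanish on $[0,\xi'(0))$. Put $\tau_\xi(x)=1$ for $x\le\xi'(0)$, and $\tau_\xi(x)=1-(\xi')^{-1}(x)$ otherwise. Substituting $x=\xi'(\rho)$ gives

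$$f_b(\xi)=\inf_g\Big\{A_b(g)+\frac{b^2}2\int_0^1\tau_\xi(x)g(x)\,dx\Big\},\qquad A_b(g)=\Psi_b(g)-\frac{b^2}2\int_0^1g.\tag{6}$$

The term $A_b(g)$ does not depend on $\xi$. It is nonnegative, as one sees by running the recursion from $y\le\log(2\cosh y)$.

*Step 2: second differences of $\tau$.* The truncated process has covariance $\xi_\lambda(\rho)/m$, where

$$\xi_\lambda(\rho)=\sum_{p\le p_0}\big[(u^p+\lambda\alpha_p)^2+(\lambda\alpha'_p)^2\big]\Big(\frac{1+\rho}2\Big)^{p+1}.$$

Let $\Lambda(\lambda)=\sqrt{\xi_\lambda'(1)}$, $\bar\xi_\lambda=\xi_\lambda/\Lambda(\lambda)^2$ and $\tau_\lambda=\tau_{\bar\xi_\lambda}$. For small $\lambda$, the term $p=0$ keeps $\Lambda$ away from zero, and the term $p=1$ gives $\xi''_\lambda\ge u_0^2/8$ on $[-1,1]$. Derivatives of any fixed order in $(\lambda,\rho)$ are uniformly bounded.

Hence, for small $\lambda$ and $x\in[\bar\xi_0'(0),1]$, the equation $\bar\xi_\lambda'(\rho)=x$ has a unique solution $\rho_\lambda(x)\in[-1,1]$. Its derivatives up to order three are uniformly bounded. Because $\rho_\lambda(1)=1$ for all $\lambda$,

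$$|\partial_\lambda^2\rho_\lambda(x)|\le C(1-x)\le C'(1-\rho_0(x))=C'\tau_0(x).$$

Since $\tau_\lambda\le1-\rho_\lambda$, we obtain

$$\tau_\lambda+\tau_{-\lambda}\le(2+C\lambda^2)\,\tau_0.$$

The same inequality holds for $x<\bar\xi'_0(0)$, where $\tau_0=1\ge\tau_{\pm\lambda}$.

*Step 3: conclusion.* Use the same $g$ in Eq. 6 for $\lambda$ and $-\lambda$. As $A_b\ge0$,

$$f_b(\bar\xi_\lambda)+f_b(\bar\xi_{-\lambda})\le(2+C\lambda^2)f_b(\bar\xi_0).$$

Divide by $b$ and let $b\to\infty$. By Eq. 4, the same inequality holds for $h=\mathcal F/\Lambda$, which is bounded and Lipschitz near $0$. Finally,

$$\mathcal F(\lambda)+\mathcal F(-\lambda)=\Lambda(0)[h(\lambda)+h(-\lambda)]+\lambda\Lambda'(0)[h(\lambda)-h(-\lambda)]+O(\lambda^2),$$

and Eq. 5 follows. $\square$

We now prove Prop. 1. Lemma 2 with $W=G_v$ shows that the limits exist, so it suffices to prove (a) and (b) for finite $m$.

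**(a)** The two identities follow from the definitions and the independence of the $Z_p$. Expanding in the overlap,

$$K_z(q)=\frac{1+\rho}{2-z-z\rho}=\sum_{j\ge0}a_j(z)\rho^j,\qquad a_0(z)=\frac1{2-z},\qquad a_j(z)=\frac{2z^{j-1}}{(2-z)^{j+1}}\quad(j\ge1).$$

Thus $a_j(uv)=\eta_j\sqrt{a_j(u^2)a_j(v^2)}$, with $\eta_j=\eta(u,v)^{(j+1)/2}$. Let $H_j,H'_j$ be independent centered Gaussian processes with covariance $\rho^j/m$. Comparing covariances, the pair $(G_u,G_v)$ has the law of

$$\Big(\sum_j\sqrt{a_j(u^2)}\,H_j,\ \ \sum_j\sqrt{a_j(v^2)}\big(\eta_jH_j+\sqrt{1-\eta_j^2}\,H'_j\big)\Big).$$

The $H'_j$ are independent of $\pi_u$, and $H_0$ does not depend on the policy. Therefore

$$\Phi(u,v)\le\mathbb E\max\sum_{j\ge1}\eta_j\sqrt{a_j(v^2)}\,H_j.$$

The function $\mathbb E\max\sum_{j\ge1}t_jH_j$ is even and convex in each $t_j$, hence nondecreasing in $|t_j|$. It is also positively homogeneous. Since $\eta_j\le\eta(u,v)$ for $j\ge1$, the claim follows.

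**(b)** For $u\le v$ and $j\ge1$, we have $\sqrt{a_j(u^2)}\le\frac{2-v^2}{2-u^2}\sqrt{a_j(v^2)}$. The same monotonicity gives the first inequality. The other two follow from Eq. 3, applied to $G_v$ and to $G_v-G_u$.

**(c)** Let $u_0=v_0/2$. If $0<|u-v|\le\min(u_0,\lambda_0)$, apply Lemma 2 with $W=(G_v-G_u)/(v-u)$ and $\lambda=v-u$. By convexity,

$$\mathcal E(v)-\Phi(u,v)=\mathcal F(\lambda)-\mathcal F(0)-\lambda\mathcal F'(0)\le\mathcal F(\lambda)+\mathcal F(-\lambda)-2\mathcal F(0)\le C\lambda^2.$$

For larger $|u-v|$, use $\Phi(u,v)\ge-\mathcal E(v)$ and increase $C$. $\square$

## Appendix C: Comparing Returns with Gaussian Processes

Call a pair of random transition functions $(Q,Q')$ *admissible* if it is independent of $R$, and the pairs of rows $(Q(\cdot|s,a),Q'(\cdot|s,a))$ are i.i.d. with a law invariant under simultaneous permutation of $\mathcal S$. Examples are $(\widehat P,P)$, $(P,P)$ and $(\bar P,\bar P)$.

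Let $Q_\pi$ be the transition matrix of $\pi$, and let $x_t=\mathbf 1^\top Q_\pi^t$, a vector of total mass $n$. With $r=(R-\mu)/\sigma$, the rescaled return under transitions $Q$ is

$$X_{Q,\gamma}(\pi)=\frac{\sqrt k}\sigma\big(J_{Q,\gamma}(\pi)-\mu\big)=\frac{1-\gamma}{\sqrt{nm}}\sum_{t\ge0}\gamma^t\sum_sx_t(s)\,r(s,\pi(s)).\tag{7}$$

We set

$$T=\Big\lceil\frac{\log n}{\log(1/\beta)}\Big\rceil,\qquad\theta=\frac1{4(T+1)^2},\qquad L=\frac{1+\log n}\theta=O(\log^3n).$$

For $\gamma\le\beta$, the terms $t>T$ in Eq. 7 contribute $O(\sqrt k/n)=o(1)$, uniformly.

The first lemma shows that no policy accumulates much mass on a few states. The *mass* of a path $(s_0,\dots,s_T)$ is $\prod_iQ_\pi(s_i,s_{i+1})$. A path is *simple* if its states are distinct.

**Lemma 3 (Heavy states).** There are random variables $\Gamma^\pi$ such that the non-simple paths have total mass at most $\Gamma^\pi$, and $\sum_s(x_t(s)-L)^+\le\Gamma^\pi$ for all $t\le T$. They satisfy

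$$\mathbb E\max\Gamma^\pi=O(m\log^4n),\qquad \mathbb E(\Gamma^\pi)^2=O(\log^8n).$$

*Proof.* Given $Q$, draw $F(s,a)\sim Q(\cdot|s,a)$ independently, and put $F_\pi(s)=F(s,\pi(s))$. Unconditionally, each $F_\pi$ is a uniformly random map of $\mathcal S$ to itself.

For a fixed $A\subseteq\mathcal S$, let $A_j$ be the set of states whose orbit first enters $A$ at time $j$. Let $U(A)=\sum_{j\le T}|A_j|$. Given $A_0,\dots,A_j$, the remaining states have independent images, uniform outside $A_0\cup\dots\cup A_{j-1}$. So $|A_{j+1}|$ is conditionally binomial with mean at most $|A_j|$.

Define $\theta_0=\theta$ and $\theta_{i+1}=\theta+e^{\theta_i}-1$. Conditioning backwards gives $\mathbb Ee^{\theta U(A)}\le e^{\theta_T|A|}$. Using $e^y-1\le y+y^2$ on $[0,1]$, induction gives $\theta_i\le2(i+1)\theta\le1$ for $i\le T$. Hence $D^\pi=\max_A(U(A)-L|A|)\ge0$ satisfies

$$\mathbb Ee^{\theta D^\pi}\le\sum_An^{-|A|}\le e.\tag{8}$$

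Let $\chi^\pi$ count the cycles of $F_\pi$ of length at most $T$. There are at most $n^j/j$ possible cycles of length $j$. Each occurs with probability $n^{-j}$, and disjoint cycles occur independently. Summing over families of disjoint cycles,

$$\mathbb E2^{\chi^\pi}\le\exp\Big(\sum_{j\le T}\frac1j\Big)\le eT.\tag{9}$$

An orbit that repeats a state within $T$ steps traverses one of these cycles entirely. Taking one state per cycle as $A$, at most $D^\pi+L\chi^\pi$ starting states have such an orbit. Also, with $y_t(s)=|F_\pi^{-t}(s)|$, the choice $A=\{y_t>L\}$ gives $\sum_s(y_t(s)-L)^+\le D^\pi$.

Given $Q$, a simple path is an orbit of $F_\pi$ with probability equal to its mass. So the non-simple paths have mass at most $\mathbb E[D^\pi+L\chi^\pi\mid Q]$, and the simple paths contribute at most $\mathbb E[y_t(s)\mid Q]$ to $x_t(s)$. By Jensen's inequality, we can take

$$\Gamma^\pi=\mathbb E[2D^\pi+L\chi^\pi\mid Q].$$

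Eqs. 8 and 9 give the second moment bound. Summed over the $2^m$ policies, they also give $\mathbb E\max D^\pi\le(1+m)/\theta$ and $\mathbb E\max\chi^\pi\le m+\log_2(eT)$. $\square$

**Lemma 4 (Two trajectories).** Let $(Q,Q')$ be admissible, with $c_n=\mathbb E\langle Q(\cdot|s,a),Q'(\cdot|s,a)\rangle$. Fix $\pi,\pi'$, and let $B=\{s:\pi(s)=\pi'(s)\}$ and $x'_t=\mathbf1^\top(Q'_{\pi'})^t$. Uniformly in the policies and in $t,t'\le T$,

$$\frac1n\sum_{s\in B}\mathbb E\,x_t(s)x'_{t'}(s)=\sum_{j=0}^{\min(t,t')}c_n^j\Big(\frac{|B|}n\Big)^{j+1}+O(T^4/n).$$

*Proof.* Generate a trajectory $S_0,\dots,S_t$ from $Q_\pi$, and then $S'_0,\dots,S'_{t'}$ from $Q'_{\pi'}$, with independent uniform starts. The left side equals $n\,\mathbb P(S_t=S'_{t'}\in B)$.

Call a step a *copy* if it returns a state already produced by the same state-action pair. Call every other step, including the two starts, a *draw*. By permutation invariance, a draw is conditionally uniform over at least $n-2T$ states. Call it a *collision* if it hits a visited state. Two or more collisions occur with probability $O(T^4/n^2)$.

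Suppose that $S_t=S'_{t'}$ and there is at most one collision. The first repetition of any state is a collision. So is the first entry of the second trajectory into the first. These two events therefore coincide. A later draw would lead to a new state, and so would every subsequent step. The second trajectory must thus copy the first until the end.

Consequently, for some $j$, the trajectories share exactly their last $j+1$ states, and all other states are distinct. Copying requires equal actions, so on the event of interest all shared states lie in $B$. The number of such configurations is

$$n^{t+t'-j+1}\big[(|B|/n)^{j+1}+O(T^2/n)\big].$$

Each start and each unshared transition has probability $1/n$, and each shared transition contributes $c_n/n$. These transitions use distinct pairs, so a configuration has probability $n^{-2-(t+t'-2j)}(c_n/n)^j$. Summing over $j$ gives the claim. $\square$

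We use two concentration inequalities for a function $f$ of $n$ independent variables (Boucheron, Lugosi, and Massart 2013, Thms. 6.2 and 3.17):

- If changing one variable changes $f$ by at most $a$, then $\mathbb P(|f-\mathbb Ef|>\epsilon)\le2e^{-2\epsilon^2/(na^2)}$.
- If the variables lie in $[0,1]$ and $f$ is convex and $a$-Lipschitz in Euclidean norm, then $\operatorname{Var}f\le a^2$.

**Lemma 5 (Comparison).** Let $(Q,Q')$ be admissible, with collision probabilities $w_1,w_2$ and with $c_n\to c$. Fix $\lambda\in\mathbb R$ and let $\gamma_n\to\gamma$ in $[0,\beta]$. Let $Y$ be a centered Gaussian process with covariance

$$\frac1m\big[K_{w_1\gamma^2}(q)+2\lambda K_{c\gamma\beta}(q)+\lambda^2K_{w_2\beta^2}(q)\big].\tag{10}$$

Then the expectation of $\max(X_{Q,\gamma_n}+\lambda X_{Q',\beta})-\mathbb E\max Y$ tends to $0$. If $m\to\infty$, this difference also tends to $0$ in probability.

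*Proof.* *Step 1: clipping.* For each policy and each of the two transition functions, define $\tilde x_0=\mathbf 1^\top$ and $\tilde x_{t+1}=\min(\tilde x_tQ_\pi,L)$ coordinatewise. Then $\tilde x_t\le x_t$. By Lemma 3, each step loses mass at most $\Gamma^\pi$, so

$$\|x_t-\tilde x_t\|_1\le T\,\Gamma^\pi\qquad(t\le T).$$

Let $\tilde X$ be $X_{Q,\gamma_n}+\lambda X_{Q',\beta}$ with the clipped vectors in Eq. 7 and the terms $t>T$ removed. The expected maximal error is $O(\log^5n/\sqrt k)=o(1)$. We can write

$$\tilde X(\pi)=\frac1{\sqrt{nm}}\sum_sh^\pi(s)\,r(s,\pi(s)),$$

where $h^\pi$ depends only on the transitions, $|h^\pi(s)|\le CL$, and $|\tilde X|\le C\sqrt k$.

*Step 2: all covariances at once.* With the notation of Lemma 4, let $I=\frac1n\sum_{s\in B}\tilde x_t(s)\tilde x'_{t'}(s)$. Write $\Gamma,\Gamma'$ for the two corresponding variables of Lemma 3. Since $x'_{t'}(s)\le L+\Gamma'$,

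$$0\le\sum_{s\in B}\big(x_t(s)x'_{t'}(s)-\tilde x_t(s)\tilde x'_{t'}(s)\big)\le T\Gamma(L+\Gamma')+LT\Gamma'.$$

The right side has expectation $O(\log^9n)$. So $\mathbb EI$ is given by Lemma 4, up to a uniform $o(1)$.

Now change all the rows at one state. Stochastic matrices and clipping do not increase $L_1$ distances, and this state carries mass at most $L$. Each $\tilde x_t$ therefore moves by at most $2Lt$ in $L_1$, and $I$ moves by at most $4L^2T/n$. By bounded differences,

$$\mathbb P\big(|I-\mathbb EI|>1/\log n\big)\le2\exp\big(-n/(C\log^{16}n)\big).$$

The same argument applies to the pairs $(Q,Q)$ and $(Q',Q')$. There are $O(4^mT^2)$ such quantities and $m\le n/\log^{20}n$. All of them are thus within $1/\log n$ of their means, outside an event of probability $o(1/n)$. That event contributes $o(1)$ to $\mathbb E\max\tilde X$, and we now condition on transitions outside it.

The conditional covariance of $\tilde X$ is $\frac1{nm}\sum_{s\in B}h^\pi(s)h^{\pi'}(s)$. We have $|B|/n=q+o(1)$ uniformly, and

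$$(1-\gamma)(1-\beta)\sum_{t,t'\ge0}\gamma^t\beta^{t'}\sum_{j\le\min(t,t')}c^jq^{j+1}=K_{c\gamma\beta}(q).$$

The other two terms are analogous. The covariance therefore equals Eq. 10 up to $o(1/m)$, uniformly over pairs of policies.

*Step 3: replacing the rewards.* Fix $b>0$ and consider $\frac1{bm}\log\sum_\pi e^{bm\tilde X(\pi)}$. Its third derivative in any one $r(s,a)$ is at most $C(bm)^2(L/\sqrt{nm})^3$ in absolute value.

Replace the $2n$ rewards one at a time by standard Gaussians. The first two moments agree, so by Taylor's formula the expectation changes in total by at most $Cb^2L^3/\sqrt k=O(b^2/\log n)$. Let $n\to\infty$ and then $b\to\infty$. By Eq. 4, the replacement changes $\mathbb E\max\tilde X$ by $o(1)$. Fact 1 with $D=2^m$ shows that the resulting Gaussian process has expected maximum $\mathbb E\max Y+o(1)$.

Finally, $\max\tilde X$ is convex in the original rewards. By Step 2, its Lipschitz constant is $O(m^{-1/2})$. Its conditional variance is therefore $O(1/m)$, which proves the last claim. $\square$

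## Appendix D: Proof of Lemma 1

Lemma 5 with the pair $(P,P)$, $\gamma=\beta$ and $\lambda=0$ gives the formula for the gain. Put

$$u=\gamma\sqrt{\hat w},\qquad u_*=\gamma^*\sqrt{\hat w},\qquad v=\beta\sqrt w.$$

Then $uu_*=w\gamma\beta$ and $\beta w\le u_*\le v$. Define

$$W=G_{u_*}+\sum_p\big(v^{2p}-u_*^{2p}\big)^{1/2}Z'_p.$$

For the pair $(\widehat P,P)$, the process $G_u+\lambda W$ has exactly the covariance in Eq. 10. Let $\mathcal F(\lambda)$ be its expected maximum, or the limit of this quantity if $m\to\infty$. By Lemma 2 and the independence of the $Z'_p$, we have $\mathcal F'(0)=\Phi(u,u_*)$.

Write $\hat X=X_{\widehat P,\gamma_n}$ and $X=X_{P,\beta}$. For every $\lambda$,

$$\lambda X(\hat\pi)\le\max(\hat X+\lambda X)-\max\hat X+\big[\max\hat X-\hat X(\hat\pi)\big].$$

The bracket is nonnegative, and its expectation tends to $0$ by hypothesis. Lemma 5 gives

$$\limsup_n\ \lambda\,\mathbb EX(\hat\pi)\le\mathcal F(\lambda)-\mathcal F(0).$$

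Letting $\lambda\to0$ from both sides yields $\mathbb EX(\hat\pi)\to\Phi(u,u_*)$, and hence $\mathcal L(\hat\pi)\to\ell(\gamma)$. If $m\to\infty$, the same argument applies in probability. $\square$

## Appendix E: Proofs of Theorem 1 and Corollary 1

We keep $u,u_*,v$ from Appendix D. Convergence follows from Lemma 1.

**(a)** By Prop. 1(a) and (b),

$$\frac{\Phi(u,u_*)}{\mathcal E(v)}\le\frac{(2-u^2)(2-u_*^2)}{(2-uu_*)^2}\cdot\frac{2-v^2}{2-u_*^2}=\frac{(2-\hat w\gamma^2)(2-w\beta^2)}{(2-w\gamma\beta)^2}.$$

**(b)** We have

$$\ell(\gamma)-\ell(\gamma^*)=\frac{\mathcal E(u_*)-\Phi(u,u_*)}{\mathcal E(v)},\qquad\ell(\gamma^*)=\frac{\mathcal E(v)-\mathcal E(u_*)}{\mathcal E(v)}.\tag{11}$$

By Prop. 1(a), the first numerator is at least $\frac12(u-u_*)^2\mathcal E(u_*)$. By Prop. 1(b), $\mathcal E(u_*)\ge\mathcal E(0)\ge(1-v^2)\mathcal E(v)$. Since $\hat w\ge w$, the first inequality follows. Prop. 1(b) also gives

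$$\ell(\gamma^*)\ge\frac{v^2-u_*^2}2=\frac{\beta^2w(1-w)}{2(Nw+1-w)}\ge\frac{\beta^2w(1-w)}{2N}.$$

If $\gamma_n$ is nearly optimal and tends to $\gamma$ along a subsequence, Lemma 1 gives $\ell(\gamma)\le\ell(\gamma^*)$. Hence $\gamma=\gamma^*$.

**(c)** Apply Prop. 1(c) with $v_0=\beta w$ to the first numerator in Eq. 11. By Prop. 1(b), the second numerator is at most

$$C_\beta(v-u_*)\le C_\beta\frac{v^2-u_*^2}{v}\le C_{\beta,w}\frac{1-w}N.$$

**Corollary 1.** The first claim is (a) with $\hat w=w$. For the myopic agent, $\ell(0)=1-\mathcal E(0)/\mathcal E(v)$, which lies in $[v^2/2,v^2]$ by Prop. 1(b).

Now let $m\to\infty$ and fix any $\gamma<\beta<1$. Apply Lemma 1, in probability, to the maximizer of $J_{M,\gamma}$ that has the largest $J_{M,\beta}$. Its relative loss has a positive limit. With probability tending to one, no policy is then optimal for both discount factors, so $\gamma_{Bw}\ge\gamma$. Since $\gamma<1$ was arbitrary, the claim follows. $\square$

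## Appendix F: Proof of Theorem 2

Given the samples, the rows of $P$ are independent. The conditional expected mass of a simple path under $P_\pi$ therefore equals its mass under $\bar P_\pi$. Both path measures have total mass $n$, so they also give the same total mass to non-simple paths. Lemma 3 for $\bar P$ yields

$$\big\|\mathbb E[\mathbf 1^\top P_\pi^t\mid\text{samples}]-\mathbf 1^\top\bar P_\pi^t\big\|_1\le2\Gamma^\pi\qquad(t\le T).$$

By Eq. 7,

$$\mathbb E\max_\pi\big|\mathbb E[X_{P,\beta}(\pi)\mid R,\text{samples}]-X_{\bar P,\beta}(\pi)\big|=o(1).$$

The best planner maximizes this conditional expectation. Its expected rescaled return is thus $\mathbb E\max X_{\bar P,\beta}+o(1)$, which tends to $\mathcal E(\beta\sqrt{\bar w})$ by Lemma 5. Jensen's inequality gives $\bar w\le w$, and Prop. 1(b) gives the lower bound.

Prop. 1(b) also shows that $\mathcal E$ is strictly increasing. The limit therefore equals $\ell(\gamma^*)$ exactly when $\beta\sqrt{\bar w}=u_*$, that is, when $\bar w=w^2/\hat w$.

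For $N=1$, the row of $\bar P$ gives mass $w+o(1)$ to the sampled state and spreads the rest uniformly. So $\bar w=w^2$ and $\hat w=1$. For Dirichlet rows, $w=1/(1+\alpha)$ and $\bar P=(N\widehat P+\alpha/n)/(N+\alpha)$. Since $N/(N+\alpha)=w/\hat w$, we again get $\bar w=w^2/\hat w$. $\square$

## Appendix G: Proof of Theorem 3

**Fact 3 (Tropp 2012, Thm. 1.6).** Let $Y_i$ be independent centered $m\times m$ random matrices with operator norms at most $a$. Suppose that $\|\sum_i\mathbb EY_iY_i^\top\|$ and $\|\sum_i\mathbb EY_i^\top Y_i\|$ are at most $V$. Then

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge\epsilon\Big)\le2m\exp\Big(-\frac{\epsilon^2/2}{V+a\epsilon/3}\Big).$$

Let $\nu=(n_\omega/n)_\omega$, and let $p_{s,a}$ be the distribution of the next observation from $(s,a)$. Both are row vectors, and $\mathbb Ep_{s,a}=\nu$. The transition matrix of action $a$ in $M_A$ is $\mathbf 1\nu+E_a$, where

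$$E_a=\sum_s\frac{e_{\phi(s)}\,(p_{s,a}-\nu)}{n_{\phi(s)}}$$

and $e_\omega$ is the standard basis vector of observation $\omega$.

The summands $Y_s$ are independent and centered, with norm $O(1/k)$. The matrix $\sum_s\mathbb EY_sY_s^\top$ is diagonal with entries $O(1/k)$. Since $p^\top p\preceq\operatorname{diag}(p)$ for any probability vector $p$, the matrix $\sum_s\mathbb EY_s^\top Y_s$ has norm $O(n/(k^2m))=O(1/k)$.

Take $\epsilon=C\sqrt{\log n/k}$ with $C$ large. By Fact 3 and Hoeffding's inequality, with probability $1-O(1/n)$,

$$\|E_{+1}\|+\|E_{-1}\|\le\epsilon,\qquad\max_{\omega,a}|R_A(\omega,a)-\mu|\le\epsilon.$$

On this event, every policy has transition matrix $\mathbf1\nu+E_\pi$ with $\|E_\pi\|\le\epsilon$. Its distribution at time $t$ satisfies $\nu_0=\nu$ and $\nu_{t+1}=\nu+\nu_tE_\pi$. Hence, for all $t$,

$$\|\nu_t-\nu\|_1\le\sqrt m\,\|\nu\|_2\,\frac{\epsilon}{1-\epsilon}=O(\epsilon).$$

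We have $J_{M,0}(\pi)=\sum_\omega\nu(\omega)R_A(\omega,\pi(\omega))$, and the entries of $\nu_t-\nu$ sum to zero. It follows that

$$\sup_{\gamma\in[0,1)}\max_\pi\big|J_{M_A,\gamma}(\pi)-J_{M,0}(\pi)\big|=O(\epsilon^2)=O(\log n/k).$$

So $\pi_A$ maximizes both $J_{M,0}$ and $J_{M_A,\beta}$ up to $O(\log n/k)$. This error and the failure probability are both $o(k^{-1/2})$. Since $J_{M,0}=J_{\widehat M,0}$, Lemma 1 with $\gamma=0$ gives (a).

On the same event, the parameters of $M_A$ satisfy $\delta\le\sqrt m\,\epsilon$ and $\kappa\le2\epsilon/(1-\beta)$ for $\gamma\le\beta$. Eq. 1 is therefore at most $\sqrt m\,\epsilon^2/(1-\beta)^2$, which completes (b). $\square$
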